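\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathptmx,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{The Worst-Case Price of a Prefix-Free Domain Inside an Optimal Plain One Is $(1+o(1))\log\log^* n$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M.~Andreev, I.~Razenshteyn, and A.~Shen constructed an optimal plain decompressor whose domain contains no domain of an optimal prefix-free decompressor. We determine how much has to be lost. Let $t_0=1$, $t_{j+1}=2^{t_j}$, and let $g$ be computable and non-decreasing. The domain of every optimal plain decompressor contains the domain of a prefix-free decompressor that loses at most $g(n)+O(1)$ bits against prefix complexity on $n$-bit strings if and only if $\sum_j 2^{-g(t_j)}<\infty$. We also determine how many strings have to be prohibited. For computable non-increasing $\delta$ with rational values in $(0,1)$, every enumerable set that misses at most a fraction $\delta(n)$ of the strings of each length $n$ contains the domain of an optimal prefix-free decompressor if and only if $\sum_j\delta(t_j)<\infty$.
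\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{decompressor} is a partial computable function $D$ from binary strings to binary strings. If $D(p)=x$, we call $p$ a \emph{description} of $x$. We write $l(p)$ for the length of $p$ and put
$$
C_D(x)=\min\{l(p)\mid D(p)=x\},
$$
where $\min\varnothing=+\infty$. A decompressor that minimizes this function up to an additive constant is an \emph{optimal plain} decompressor. A decompressor is \emph{prefix-free} if no string in its domain is a proper prefix of another one. This smaller class has its own optimal elements, and their complexity function is the \emph{prefix complexity} $K(x)$. See~\cite{suv} for background.

Calude, Nies, Staiger, and Stephan~\cite{cnss} described the domains of optimal decompressors of both kinds and asked whether a domain of the first kind always contains a domain of the second kind. Andreev, Razenshteyn, and Shen~\cite{ars} showed that it does not. They built a decidable set that contains at least a third of the strings of each length (they note that any constant up to $1/2$ will do) such that $C_D(x)-K(x)$ is unbounded for every prefix-free $D$ with domain in this set. Their theorem gives no rate of growth for this difference and no upper bound, and it does not cover sets of density above $1/2$. Domains of optimal plain decompressors were studied further by Bienvenu, Desfontaines, and Shen~\cite{bds}, but we know of no later work on these points. In this paper we find both the size of the loss and the density at which it disappears.

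The answers involve the tower function
$$
t_0=1,\qquad t_{j+1}=2^{t_j},
$$
and its inverse $\log^*n=\min\{j\mid t_j\ge n\}$. All logarithms are binary. Let $g\colon\mathbb N\to\mathbb N$. We say that $D$ \emph{has overhead $g$} if
$$
C_D(x)\le K(x)+g(l(x))+O(1)
$$
for all $x$. So a prefix-free decompressor is optimal exactly when it has overhead $0$. Our negative results give more than the failure of this inequality. We say that $D$ \emph{exceeds $g$ on most strings} if for every $c$ there are infinitely many $n$ such that
$$
C_D(x)>K(x)+g(n)+c
$$
for all $n$-bit strings $x$, apart from a fraction of at most $2^{-c}$.

\begin{theorem}
\label{thm:plain}
Let $g$ range over total computable non-decreasing functions $\mathbb N\to\mathbb N$.

\textup{(a)} If $\sum_j2^{-g(t_j)}<\infty$, then the domain of every optimal plain decompressor contains the domain of a prefix-free decompressor with overhead $g$.

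\textup{(b)} There is an optimal plain decompressor with domain $S$ such that every prefix-free decompressor $D$ with domain in $S$ exceeds $g$ on most strings, for every $g$ with $\sum_j2^{-g(t_j)}=\infty$.

\textup{(c)} For the same $S$, every such $D$, and all sufficiently large $n$,
$$
\max_{l(x)\le n}\bigl(C_D(x)-K(x)\bigr)\ge\log\log^*n-2\log\log\log^*n-O(1).
$$
\end{theorem}

For example, the overhead $\log\log^*n+2\log\log\log^*n$ can always be achieved, while the overhead $\log\log^*n+\log\log\log^*n$ sometimes cannot. (Here the logarithms are rounded, and both functions are set to zero for small $n$.) The theorem of~\cite{ars} follows from (b) with $g=0$.

For the second result, call a set of strings \emph{$\delta$-full} if, for every $n$, it misses at most a fraction $\delta(n)$ of the strings of length $n$.

\begin{theorem}
\label{thm:full}
Let $\delta$ be a total computable non-increasing function on $\mathbb N$ with rational values in $(0,1)$, and let $g$ range over total computable non-decreasing functions $\mathbb N\to\mathbb N$.

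\textup{(a)} If $\sum_j\delta(t_j)2^{-g(t_j)}<\infty$, then every enumerable $\delta$-full set contains the domain of a prefix-free decompressor with overhead $g$.

\textup{(b)} There is a decidable $\delta$-full set $A$ such that every prefix-free decompressor with domain in $A$ exceeds $g$ on most strings, for every $g$ with $\sum_j\delta(t_j)2^{-g(t_j)}=\infty$.
\end{theorem}

With $g=0$ we see that a decidable set of density at least $1-1/(2+\log^*n)$ may contain no domain of an optimal prefix-free decompressor. Every enumerable set of density at least $1-1/(2+\log^*n)^2$ does contain one.

Theorem~\ref{thm:plain}(b) follows from Theorem~\ref{thm:full}(b) by the reduction used in~\cite{ars}. Take the set $A$ for $\delta=1/2$. It is decidable and has at least $2^n$ strings of length $n+1$, so there is a computable injection $f$ from all strings into $A$ with $l(f(p))=l(p)+1$. If $U$ is an optimal plain decompressor, then so is $f(p)\mapsto U(p)$. Its domain is a subset of $A$, and we let $S$ be this domain.

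As in~\cite{ars}, it helps to think of a game in which Alice requests descriptions of given lengths and Bob must supply pairwise incomparable strings. If nothing is prohibited, Bob wins by the \emph{Kraft--Chaitin lemma}: there is an algorithm that receives lengths $n_1,n_2,\ldots$ one by one and answers each with a string of that length, incomparable with all earlier answers, as long as $\sum_i2^{-n_i}\le1$ (see~\cite{suv,shen}).

Prohibitions allow Alice to scatter Bob's descriptions among many subtrees at almost no cost. To do this for the subtrees rooted at level $s$, she needs a separate group of levels for each set of subtrees she may wish to prohibit. These groups fill a band of levels that is a few exponentials wide, and this is where the tower comes from. Bob's defense is to keep a reserve of space for each band. We show that the reserve for band $j$ has to be of order $\delta(t_j)2^{-g(t_j)}$, and that a randomly chosen reserve of this order is enough. The series says whether all the reserves fit into the tree.

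Several ingredients are borrowed. Blocks of levels that list all possible prohibitions, and the use of one weight function for each constant, come from~\cite{ars}. Alice works from small pieces of space to large ones, as the adversary does in Robson's lower bound for storage allocation~\cite{robson}. Bob acquires space in large pieces and hands it out in small ones, as in the layered Kraft--Chaitin lemma of Barmpalias and Lewis-Pye~\cite{blp} and its exposition by Shen~\cite{shen}. That lemma can also avoid one effectively open set of small measure. In our problem the prohibited set changes with the level, and these sets may together cover the whole space.

Section~\ref{sec:construction} proves the negative results, and Section~\ref{sec:allocation} the positive ones. Besides the Kraft--Chaitin lemma we use two standard facts about $K$, both found in~\cite{suv}. The first is that $K(x)\le l(x)+O(\log l(x))$. The second is the \emph{coding theorem}: if $q\ge0$ is lower semicomputable and $\sum_xq(x)<\infty$, then $K(x)\le-\log q(x)+O(1)$.

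\section{Construction}
\label{sec:construction}

We view strings of length $n$ as the vertices at level $n$ of the binary tree. Let $\Omega$ be the space of infinite binary sequences with the uniform measure. The \emph{interval} $I_p\subset\Omega$ consists of the sequences that start with $p$. For a set $X$ of strings we put $[X]=\bigcup_{p\in X}I_p$, and the \emph{measure of $X$} means the measure of $[X]$.

\subsection*{Statement of the main lemma}

Fix $\delta$ as in Theorem~\ref{thm:full}. For $j\ge1$ let
$$
s_j=t_{3j},\qquad \delta_j=\delta(s_{j+1}).
$$
The levels between $s_j$ and $s_{j+1}$ form \emph{band $j$}. The next lemma says what Alice can achieve with finitely many bands; $\gamma_j$ is the overhead she wants to refute in band $j$.

\begin{lemma}
\label{lem:main}
There is a decidable $\delta$-full set $A$ with the following property. Let $D$ be a prefix-free decompressor with domain in $A$. Suppose that an integer $c\ge1$, a rational $\varepsilon\in(0,1]$, a finite set $J$ of positive integers, and natural numbers $\gamma_j$ \textup{(}$j\in J$\textup{)} satisfy
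\begin{gather}
c\le s_j\ \text{ and }\ \gamma_j\le s_j\ \text{ for all } j\in J,\qquad \sum_{j\in J}2^{1-s_j}\le\varepsilon,\label{eq:far}\\
\varepsilon\sum_{j\in J}\delta_j2^{-\gamma_j}>1.\label{eq:many}
\end{gather}
Then there is a function $q\ge0$, lower semicomputable uniformly in these data, such that:

\textup{(i)} $\sum_xq(x)\le12\cdot2^c\varepsilon$;

\textup{(ii)} for some $j\in J$ and some $n$ with $c\le n\le s_{j+1}$, all but at most $2^{n-c}$ strings $x$ of length $n$ satisfy $q(x)>0$ and $C_D(x)>-\log q(x)+\gamma_j$.
\end{lemma}

\subsection*{The set $A$}

Call a set $X\subset\{0,1\}^{s_j}$ \emph{small} if its measure is at most $\delta_j$. To every small $X$ we assign a \emph{block} of $3s_j$ consecutive levels
$$
L-3s_j+1,\ \ldots,\ L,\qquad\text{where } L=L(j,X).
$$
The blocks are placed one after another in a computable order, starting at level $s_j+1$. They all end by level $s_{j+1}/2$. Indeed, there are at most $y=2^{2^{s_j}}$ of them, and since $y\ge s_j\ge16$,
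$$
s_j+3s_jy\le4y^2\le2^{y-1}=s_{j+1}/2.
$$

A string is \emph{prohibited} if its length lies in the block of some $X$ and it has a prefix in this $X$. Let $A$ consist of all strings that are not prohibited. This set is decidable. At a level $n$ of band $j$ the prohibited fraction is at most $\delta_j\le\delta(n)$, so $A$ is $\delta$-full.

\subsection*{Marked strings}

Fix $D$ and the data of the lemma. Enumerate the domain of $D$ in infinitely many stages, with at most one new string at each stage, and let $\bar D$ be the finite set enumerated so far. A string is \emph{marked} if it is a prefix, proper or not, of an element of $\bar D$. Let $M_j$ be the current set of marked strings of length $s_j$, and let $u_j$ be its measure.

Each $u_j$ can only grow with time. A prefix of a marked string is marked, so at every stage
$$
[M_1]\supset[M_2]\supset\cdots\qquad\text{and}\qquad 1\ge u_1\ge u_2\ge\cdots
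$$
Informally, the gap $u_j-u_{j+1}$ is Bob's reserve in band $j$. It bounds the space he can use in this band without marking a new string of length $s_j$. Alice attacks only where the reserve is small.

\subsection*{Alice's strategy}

Alice starts with $q=0$ and visits the bands $j\in J$ in \emph{decreasing} order. When she arrives at band $j$, she records the current sets $O=M_j$ and $O'=M_{j+1}$. Let $h=u_j-u_{j+1}$ be the measure of $[O]\setminus[O']$. If
$$
h>\varepsilon\delta_j2^{-\gamma_j},
$$
she leaves the band at once. Otherwise she \emph{attacks} it. This means that she does the following at each stage, beginning with the current one.

\begin{itemize}
\item She computes $X=M_j\setminus O$, the set of $s_j$-bit strings marked since her arrival. If $X$ is not small, the attack is over and she leaves the band.

\item If $X$ is small, she computes
$$
L=L(j,X),\qquad N=1+\#\{p\in\bar D\mid l(p)\le L\},\qquad n=c+\lceil\log N\rceil .
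$$
For every string $x$ of length at most $n$ she replaces $q(x)$ by $\max(q(x),2^{\gamma_j-L})$. Then she goes to the next stage.
\end{itemize}

This procedure enumerates $q$ from below, uniformly in the data. Note that $N\le2^L+1$, because $\bar D$ is prefix-free.

\subsection*{Why some attack never ends}

Consider a counter $v$ that starts at $0$ and is set to the current value of $u_j$ whenever Alice leaves a band $j$. When she arrives at band $j$, we have $u_j\ge u_{j+1}\ge v$, since the band she visited before (if any) has index at least $j+1$.

If she leaves at once, $v$ therefore grows by at least $h>\varepsilon\delta_j2^{-\gamma_j}$. If she leaves after an attack, then $u_j$ has grown by more than $\delta_j$ since her arrival, so $v$ grows by more than $\delta_j\ge\varepsilon\delta_j2^{-\gamma_j}$. But $v\le1$. By~\eqref{eq:many}, Alice cannot leave all the bands in $J$, so one of her attacks lasts forever. We also see that the sum of $\delta_j$ over the finished attacks is at most $1$. Including the last attack, we get
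\begin{equation}
\label{eq:attacks}
\sum_{j\text{ is attacked}}\delta_j\le2.
\end{equation}

In the last attack, say on band $j$, the set $X$ eventually stops changing, and after that so do $N$ and $n$. For these final values, fewer than $N\le2^{n-c}$ strings have a description of length at most $L$. Every other string $x$ of length $n$ satisfies
$$
C_D(x)>L\ge-\log q(x)+\gamma_j,
$$
because $q(x)\ge2^{\gamma_j-L}$. Moreover, $c\le n\le c+L+1\le s_j+s_{j+1}/2+1\le s_{j+1}$. This proves~(ii).

\subsection*{What the attacks cost}

Consider an attack on band $j$. Divide it into \emph{rounds}, the periods during which $X$ is a fixed small set. The set $X$ only grows, and a small set has fewer than $2^{s_j}$ elements. So there are at most $2^{s_j}$ rounds, and they use different blocks.

Fix a round, and let $N$ and $n$ be the largest values computed in it. Fewer than $2^{n+1}\le2^{c+2}N$ strings receive weight in this round. Hence the round increases $\sum_xq(x)$ by at most
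\begin{equation}
\label{eq:round}
2^{c+2}\cdot2^{\gamma_j}\cdot N2^{-L}.
\end{equation}

Among the $N-1$ descriptions counted in $N$, at most $2^{L-3s_j}$ have length at most $L-3s_j$, again because $\bar D$ is prefix-free. The lengths of the others lie in the block of $X$. Denote the set of these others by $P_X$. Then
\begin{equation}
\label{eq:count}
N2^{-L}\le2^{1-3s_j}+\sum_{p\in P_X}2^{-l(p)}.
\end{equation}

We claim that $I_p\subset[O]\setminus[O']$ for every $p\in P_X$. The $s_j$-bit prefix of $p$ is marked at a stage of this round, when $M_j=O\cup X$. This prefix is not in $X$, since $p$ is not prohibited. So it is in $O$. Next, $p$ is shorter than the strings of $O'$. If $I_p$ met $[O']$, then $p$ would be a proper prefix of a marked string, and hence of another description. This is impossible, and the claim follows.

Sets $P_X$ from different rounds are disjoint, since they lie in different blocks. Different descriptions have disjoint intervals. By the claim, the sums on the right of~\eqref{eq:count}, taken over all rounds, add up to at most $h\le\varepsilon\delta_j2^{-\gamma_j}$. By~\eqref{eq:round} and the assumption $\gamma_j\le s_j$, the whole attack costs at most
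$$
2^{c+2}\cdot2^{\gamma_j}\bigl(2^{s_j}\cdot2^{1-3s_j}+h\bigr)\le2^{c+2}\bigl(2^{1-s_j}+\varepsilon\delta_j\bigr).
$$
Summing over the attacks and using~\eqref{eq:far} and~\eqref{eq:attacks}, we get $\sum_xq(x)\le2^{c+2}\cdot3\varepsilon$. This is~(i), and Lemma~\ref{lem:main} is proved.

\subsection*{Adding up the weights}

\begin{proof}[Proof of Theorem~\ref{thm:full}\textup{(b)}]
Take $A$ from Lemma~\ref{lem:main}. Let $D$ be a prefix-free decompressor with domain in $A$, and let $\sum_i\delta(t_i)2^{-g(t_i)}=\infty$. Put $\gamma_j=g(s_{j+1})$. The terms of our series do not increase, so it still diverges if we keep only every third term. Thus $\sum_j\delta_j2^{-\gamma_j}=\infty$. The indices with $\gamma_j>s_j$ contribute a finite amount to this sum, and we discard them.

Given $c\ge1$, let $\varepsilon=2^{-4c}$. We can effectively find a set $J$ that satisfies~\eqref{eq:far} and~\eqref{eq:many}: start from an index with $s_j\ge4c+2$, and collect the indices that were not discarded until~\eqref{eq:many} holds. Let $q_c$ be the function given by the lemma. Its sum is at most $12\cdot2^{-3c}$, so the lower semicomputable function $\sum_c2^{2c}q_c$ has a finite sum. By the coding theorem there is a constant $d$ such that
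$$
K(x)\le-\log q_c(x)-2c+d\qquad\text{for all $x$ and $c$}.
$$

Let $c\ge d$, and take $j$ and $n$ from~(ii). Since $n\le s_{j+1}$, we have $g(n)\le\gamma_j$. So all $n$-bit strings, apart from a fraction of at most $2^{-c}$, satisfy
$$
C_D(x)>K(x)+\gamma_j+2c-d\ge K(x)+g(n)+c.
$$
A length that works for $c$ also works for all smaller values of $c$. Since $n\ge c$, every value of $c$ is served by infinitely many lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}\textup{(c)}]
Recall that $S\subset A$, where $A$ is constructed for $\delta=1/2$. For each $k\ge2$ apply Lemma~\ref{lem:main} with
$$
c=1,\qquad\varepsilon=2^{2-k},\qquad J=\{2^k,\ldots,2^{k+1}-1\},\qquad\gamma_j=0.
$$
Condition~\eqref{eq:far} holds because $s_{2^k}\ge k$, and the left side of~\eqref{eq:many} equals $2$. The resulting function $q_k$ has sum at most $96\cdot2^{-k}$, so the coding theorem applies to $\sum_k2^kk^{-2}q_k$. By~(ii), for every $k\ge2$ there is a string $x$ of length at most $s_{2^{k+1}}=t_{6\cdot2^k}$ with
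$$
C_D(x)>K(x)+k-2\log k-O(1).
$$
Given a large $n$, take the greatest $k$ such that $t_{6\cdot2^k}\le n$. Then $6\cdot2^k\le\log^*n\le12\cdot2^k$, so $k=\log\log^*n+O(1)$, and the bound follows.
\end{proof}

\section{Allocation}
\label{sec:allocation}

We now play for Bob. He follows an optimal prefix-free decompressor and replaces each of its descriptions by a string from the given set. We first describe the part of his strategy that is common to both theorems.

\subsection*{Zones and cells}

For $j\ge0$, \emph{zone $j$} is the set of integers $k$ with $2t_j\le k<2t_{j+1}$. It has fewer than $2^{t_j+1}$ elements. A \emph{$j$-cell} is a string of length $2t_j$. We identify a cell with its interval, which has measure $4^{-t_j}$. So there are many more $j$-cells than numbers in zone $j$.

Descriptions of length $k\ge2$ will be replaced by strings from a set $B_k\subset\{0,1\}^{m(k)}$, where
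\begin{equation}
\label{eq:length}
k+g(t_j)\le m(k)\le k+g(t_j)+O(1)\qquad\text{for $k$ in zone $j$}.
\end{equation}
The number $m(k)$ and the list of elements of $B_k$ will be computable from $k$. These sets, and a rational $\beta\in(0,1/2]$, will be chosen separately for each theorem.

For $k$ in zone $j$, a $j$-cell is \emph{good for $k$} if at least a fraction $\beta$ of its extensions of length $m(k)$ belong to $B_k$. The other $j$-cells are \emph{bad for $k$}.

\subsection*{Reserves}

Bob does not know in advance which lengths in a zone will be in demand. He therefore sets aside one collection of cells that suits all of them.

\begin{lemma}[Reserves]
\label{lem:reserves}
Let $Z$ be either $\Omega$ or its left half $I_0$. Assume that for all sufficiently large $k$ the cells in $Z$ that are good for $k$ have total measure at least $\beta$. Let $r_j\ge2^{-j}$ be a computable sequence of rationals with a finite sum. Then there are $j_0\ge3$ and a computable sequence of finite sets $R_j$ \textup{(}$j\ge j_0$\textup{)} such that:

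\textup{(i)} $R_j$ consists of $j$-cells in $Z$, and the sets $[R_j]$ are pairwise disjoint;

\textup{(ii)} for every $k$ in zone $j$, the cells of $R_j$ that are good for $k$ have total measure at least $r_j$.
\end{lemma}

\begin{proof}
Choose $j_0\ge3$ so large that the assumption holds from zone $j_0$ on, and
$$
\sum_{j\ge j_0}5r_j/\beta\le\beta/2,\qquad 2^{t_j+1}\exp(-2\cdot4^{t_j-j})<1\ \text{ for all } j\ge j_0.
$$
We construct the sets $R_j$ by induction, with the additional requirement that $R_j$ has measure at most $5r_j/\beta$.

The earlier reserves are unions of $j$-cells and have total measure at most $\beta/2$. Call a $j$-cell \emph{available} if it lies in $Z$ and outside these reserves. For each $k$ in zone $j$, the available cells that are good for $k$ have measure at least $\beta/2$.

Put each available cell into $R_j$ independently with probability $4r_j/\beta\le1$. The expected measure of $R_j$ is at most $4r_j/\beta$. For each $k$ in the zone, the expected measure of the chosen cells that are good for $k$ is at least $2r_j$. So we have at most $2^{t_j+1}$ requirements, and each of them can fail only if the corresponding measure deviates from its expectation by at least $r_j$ in a specified direction.

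Hoeffding's inequality~\cite{hoeffding} states that a sum of at most $M$ independent random variables with values in $[0,a]$ deviates from its expectation by at least $r$ in a specified direction with probability at most $\exp(-2r^2/(Ma^2))$. Here $M=4^{t_j}$ and $a=4^{-t_j}$, so each requirement fails with probability at most $\exp(-2r_j^24^{t_j})\le\exp(-2\cdot4^{t_j-j})$. By the choice of $j_0$, some set $R_j$ meets all the requirements. We find one by exhaustive search.
\end{proof}

\subsection*{Bob's strategy}

Once $\beta$ and $j_0$ are fixed, choose an optimal prefix-free decompressor $W$ such that all strings $y$ in its domain have length at least $2t_{j_0}$ and
\begin{equation}
\label{eq:weight}
\sum_{y\in\operatorname{dom}W}2^{-l(y)}\le\beta/12.
\end{equation}
To get one, prepend a fixed long string to all descriptions of any optimal prefix-free decompressor.

Bob enumerates the domain of $W$. Each string $y$ that appears is a \emph{request} of length $k=l(y)$ and of \emph{weight} $2^{-k}$. Let $w_j$ be the total weight of the requests received so far with lengths in zone $j$.

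To serve a request $y$ of length $k$, Bob takes an unused string $p\in B_k$ that lies in a cell \emph{opened for $k$}, and sets $D(p)=W(y)$. If there is no such string, he first opens a new cell for $k$. This cell must be good for $k$ and disjoint from all cells opened before, for any length.

Suppose that Bob can always find such a cell effectively. Then $D$ is a decompressor with domain in $\bigcup_kB_k$. It is prefix-free, because opened cells are disjoint and the strings used in one cell all have the same length. To estimate $C_D(x)$, let $k=C_W(x)=K(x)+O(1)$, and let $j$ be the zone of $k$. For all but finitely many $x$ we have $2t_j\le k\le2l(x)$, and so $g(t_j)\le g(l(x))$. By~\eqref{eq:length},
$$
C_D(x)\le m(k)\le K(x)+g(l(x))+O(1),
$$
where the constant absorbs the finitely many exceptions. Thus $D$ has overhead $g$.

It remains to supply Bob with cells. The following lemma bounds his needs.

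\begin{lemma}[Consumption]
\label{lem:consumption}
Whenever Bob needs a new $j$-cell, the $j$-cells opened so far, together with one more $j$-cell, have total measure at most $2^{-g(t_j)}w_j/\beta+2^{-j}$.
\end{lemma}

\begin{proof}
Call a cell opened for $k$ \emph{exhausted} if all its extensions in $B_k$ have been used. Such a cell has served at least $\beta2^{m(k)}4^{-t_j}$ requests, each of weight $2^{-k}\ge2^{g(t_j)-m(k)}$. Their total weight is at least $\beta2^{g(t_j)}$ times the measure of the cell. Hence the exhausted $j$-cells have measure at most $2^{-g(t_j)}w_j/\beta$.

For each $k$ at most one opened cell is not exhausted, and there is none for the length of the current request. So these cells and the additional one have measure at most $2^{t_j+1}4^{-t_j}=2^{1-t_j}$. This does not exceed $2^{-j}$, since $t_j\ge j+1$.
\end{proof}

\subsection*{When the reserves are enough}

\begin{proof}[Proof of Theorem~\ref{thm:plain}\textup{(a)}]
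Let $U$ be an optimal plain decompressor, and choose a natural number $a$ such that $C_U(x)\le l(x)+a$ for all $x$. For every $n$, the $2^{n+1}$ strings of length $n+1$ have distinct descriptions of length at most $n+a+1$. Fewer than $2^n$ of these descriptions are shorter than $n$. So for some $m$ with $n\le m\le n+a+1$ the domain of $U$ contains at least
$$
2^n/(a+2)\ge\alpha2^m
$$
strings of length $m$, where $\alpha=2^{-a-1}/(a+2)$. By enumerating the domain we can find such an $m$ together with at least $\alpha2^m$ of these strings. We do this for $n=k+g(t_j)$, where $j$ is the zone of $k$, and obtain $m(k)$ and $B_k$ that satisfy~\eqref{eq:length}.

The rest of the proof uses only that every $B_k$ has measure at least $\alpha$ and that $\sum_j2^{-g(t_j)}<\infty$. Let $\beta=\alpha/2$. The part of $B_k$ in bad cells has measure at most $\beta$, so the good cells have measure at least $\alpha-\beta=\beta$. Apply Lemma~\ref{lem:reserves} with $Z=\Omega$ and
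$$
r_j=2^{-g(t_j)}+2^{-j}.
$$
Bob takes all his $j$-cells from $R_j$. By~\eqref{eq:weight} we have $w_j\le\beta$. Lemma~\ref{lem:consumption} then shows that whenever he needs a cell for some $k$ in zone $j$, the opened $j$-cells have measure strictly less than $r_j$. So $R_j$ still contains an unopened cell that is good for $k$.
\end{proof}

\subsection*{When a reserve runs out}

In Theorem~\ref{thm:full} the series $\sum_j2^{-g(t_j)}$ may diverge, and then Bob cannot afford reserves that last forever. He uses smaller ones. By the time the reserve of a zone runs out, the requests in this zone have enough weight to pay for all the bad cells he may meet afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:full}\textup{(a)}]
Let $A$ be an enumerable $\delta$-full set. For $k$ in zone $j$ put $m(k)=k+g(t_j)$. Enumerate $A$ until at least a fraction $1-\delta(t_j)$ of the strings of length $m(k)$ have appeared, and let $B_k$ consist of these strings. The wait is finite because $\delta(m(k))\le\delta(t_j)$.

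If $\delta$ does not tend to $0$, it is bounded below by a positive constant. Then $\sum_j2^{-g(t_j)}<\infty$, and the preceding proof applies with $\alpha=1-\delta(0)$. So assume that $\delta$ tends to $0$.

Let $\beta=1/4$. In a cell that is bad for $k$, more than half of the extensions of length $m(k)$ are outside $B_k$. So for $k$ in zone $j$ the bad cells have measure at most $2\delta(t_j)$. In particular, for large $k$ the good cells in the left half of $\Omega$ have measure at least $1/4$. Apply Lemma~\ref{lem:reserves} with $Z=I_0$ and
$$
r_j=\delta(t_j)2^{-g(t_j)}+2^{-j}.
$$

The right half $I_1$ is managed by the Kraft--Chaitin algorithm. It supplies pairwise disjoint cells of any requested sizes, as long as their total measure does not exceed $1/2$. For each $j\ge j_0$ Bob keeps a \emph{pool} $Q_j$ of $j$-cells obtained in this way; initially the pools are empty. When he needs a cell for some $k$ in zone $j$, he looks in $R_j\cup Q_j$ for an unopened cell that is good for $k$. As long as there is none, he calls the Kraft--Chaitin algorithm for one more $j$-cell and adds it to $Q_j$.

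Consider the moment of such a call. All cells of $R_j$ that are good for $k$ have been opened. By Lemma~\ref{lem:consumption}, $r_j\le2^{-g(t_j)}w_j/\beta+2^{-j}$, that is,
$$
\delta(t_j)\le w_j/\beta.
$$
Every cell of $Q_j$ is either opened or bad for this particular $k$. Using Lemma~\ref{lem:consumption} again, we see that $Q_j$ and the cell now requested have total measure at most
$$
2\delta(t_j)+2^{-g(t_j)}w_j/\beta+2^{-j}\le3w_j/\beta+2^{-j}.
$$
The pool changes only at such calls, and $w_j$ never decreases, so the bound $3w_j/\beta+2^{-j}$ holds for $Q_j$ at all times. By~\eqref{eq:weight} and $j_0\ge3$, the total measure requested from the right half, including the current call, is at most
$$
\sum_{j\ge j_0}\bigl(3w_j/\beta+2^{-j}\bigr)\le\frac14+\frac14=\frac12.
$$
Hence every call succeeds. Each call produces a new $j$-cell, and there are only finitely many $j$-cells, so Bob finds a suitable one after finitely many calls. All cells in the reserves and the pools are pairwise disjoint, as his strategy requires.
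\end{proof}

Technical remarks: (1) Parts (a) and (b) of both theorems remain true if the overhead is measured by $g(K(x))$ in place of $g(l(x))$. For~(a), note that in Bob's strategy $t_j\le C_W(x)/2\le K(x)$ for all but finitely many $x$. For~(b), apply the result to the function $n\mapsto g(2^n)$. Its series also diverges, since $\delta(t_j)\ge\delta(t_{j+1})$, and $K(x)\le2^{l(x)}$ for all long $x$.

(2) For any $\eta>0$, the domain $S$ in Theorem~\ref{thm:plain}(b) can be made to contain at least a fraction $1-\eta$ of the strings of each length. Take $A$ for the constant $\delta=2^{-b}$, where $b\ge1$ and $2^{1-b}\le\eta$. Use the first $2^n$ strings of length $n+b$ in $A$ to encode the $n$-bit inputs of an optimal plain decompressor, and map all other strings of $A$ to the empty string. The fraction cannot be made to tend to $1$: for an optimal plain decompressor, the proportion of strings of length at most $n$ that lie in its domain has no limit~\cite{bds}.

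\begin{thebibliography}{9}

\bibitem{ars}
Mikhail Andreev, Ilya Razenshteyn, Alexander Shen,
Not every domain of a plain decompressor contains the domain of a prefix-free one.
\emph{Theoretical Computer Science}, 412 (2011), p.~482--486. \texttt{arxiv:1001.4462}

\bibitem{blp}
George Barmpalias, Andrew Lewis-Pye,
Compression of data streams down to their information content.
\emph{IEEE Transactions on Information Theory}, 65 (2019), p.~4471--4485.

\bibitem{bds}
Laurent Bienvenu, Damien Desfontaines, Alexander Shen,
Generic algorithms for halting problem and optimal machines revisited.
\emph{Logical Methods in Computer Science}, 12(2) (2016). \texttt{arxiv:1505.00731}

\bibitem{cnss}
Cristian S.~Calude, Andr\'e Nies, Ludwig Staiger, Frank Stephan,
Universal recursively enumerable sets of strings.
\emph{Proceedings of DLT 2008}, Lecture Notes in Computer Science, 5257 (2008), p.~170--182.

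\bibitem{hoeffding}
Wassily Hoeffding,
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58 (1963), p.~13--30.

\bibitem{robson}
John M.~Robson,
An estimate of the store size necessary for dynamic storage allocation.
\emph{Journal of the ACM}, 18 (1971), p.~416--423.

\bibitem{shen}
Alexander Shen,
\emph{The Kraft--Barmpalias--Lewis-Pye lemma revisited}, \texttt{arxiv:2304.04852}

\bibitem{suv}
Alexander Shen, Vladimir A.~Uspensky, Nikolay Vereshchagin,
\emph{Kolmogorov Complexity and Algorithmic Randomness}.
Mathematical Surveys and Monographs, 220, American Mathematical Society, 2017.

\end{thebibliography}
\end{document}
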